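\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Principal Angles and Exact Block-Diagonal Bounds\\ in Low-Rank Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernelized low-rank representation separates observations on different subspaces to the extent that its off-diagonal blocks are small. We determine exactly how large these blocks can be. For two subspaces with principal angles $\theta_i$, the supremum of their squared Frobenius norm is $2\sum_i\big(\cos\theta_i/(1+\cos\theta_i)\big)^2$. This holds for every regularization parameter, allows the subspaces to intersect, and requires no spectral gap or sampling assumption. It strengthens and corrects the block-diagonal guarantees of Wang, Saligrama and Casta\~n\'on. The proof rests on a new sharp relative perturbation inequality for eigenvalue thresholding. We also obtain a noise bound with optimal coefficients, the worst case for any number of independent subspaces within a factor of two, and the order of the largest possible off-block entry.
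\end{abstract}

\section{Introduction}

Many learning methods decide whether two observations are related by writing each observation as a combination of the others. If the data lie on several subspaces of a feature space, the coefficient matrix $Z$ is expected to be nearly block-diagonal, with one block for each subspace. Coefficients outside these blocks become false edges in the graphs and similarity measures built from $Z$. Their size is therefore the basic measure of how well the representation separates the data.

Consider two lines through the origin. If they are orthogonal, observations on one are of no use in representing the other. If they are close, a regularized representation will use both, although the lines are independent. The coupling should thus depend on the angle. In higher dimensions it also depends on how the observations are spread within each subspace, and on which eigenvalues of the kernel matrix survive the regularization. We ask how large the coupling can be when only the subspaces are fixed.

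We answer this question for the kernelized low-rank representation (KLRR) studied by Wang, Saligrama and Casta\~n\'on \cite{WSC}. Changing the sign of all observations on one subspace changes the sign of the off-diagonal blocks of $Z$. It also perturbs the kernel matrix by a relative amount that depends only on the principal angles. Our main tool is an inequality that converts such relative perturbations into changes of $Z$ with no loss in the worst case.

For clean data on independent subspaces, the shape interaction matrix is exactly block-diagonal \cite{CK}, and it solves the equality-constrained low-rank representation problem \cite{LRR,WL}. The penalized problem has a closed-form solution \cite{FVR,YS,WSC}, but this solution is no longer block-diagonal. The closest earlier results on its structure are Theorems 2 and 3 of \cite{WSC}, which concern independent subspaces. Let $\lambda$ be the regularization parameter and $\sigma_1\ge\dots\ge\sigma_r>0$ the nonzero eigenvalues of the kernel matrix. The first theorem bounds each off-block entry by $\lambda(\sum_{\sigma_l>\lambda}\sigma_l^{-2})^{1/2}$. The second bounds the Frobenius norm of the off-diagonal blocks, after a perturbation $E$ of the kernel matrix, by $4\sqrt2\|E\|_F/(\sigma_r-\|E\|)$. As Section \ref{s.ex} shows, the first can fail when $\lambda>\sigma_r$, and the second lacks a term for the regularization. Principal angles do appear in guarantees for other algorithms, notably sparse and thresholding-based subspace clustering \cite{SC,WX,HB}. Those results exclude false edges altogether, but require the points to be well spread within their subspaces. We know of no earlier determination of the worst case for the KLRR.

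Let $N$ denote the off-block-diagonal part of $Z$. Our main result, Theorem \ref{t.main}, is that for every pair of subspaces and every $\lambda>0$,
\begin{align*}
\sup_{\text{data}}\|N\|_F^2=2\sum_i\left(\frac{\cos\theta_i}{1+\cos\theta_i}\right)^2 .
\end{align*}
Neither the number of observations nor the spectrum of the kernel matrix enters. An orthogonal pair of principal directions costs nothing, and a shared direction costs $1/2$. When the subspaces are independent and $\lambda\le\sigma_r$, the bound on $\|N\|_F$ improves by the factor $\lambda/\sigma_r$ and remains exact (Theorem \ref{t.gap}). Noise with $\|E\|\le\lambda$ adds at most $\|E\|_F/\max(\lambda,\sigma_r)$, and the constant $1$ here is optimal (Theorem \ref{t.noise}).

These bounds carry over to the structural similarity of \cite{WSC}. The same inequality determines the worst case for every arrangement of independent subspaces up to a factor of two (Theorem \ref{t.many}). Finally, combining our setting with a theorem of Aleksandrov and Peller \cite{AP}, we show that the largest possible entry has order $c\log\log(1/c)$ when the largest principal cosine $c$ is small (Theorem \ref{t.entry}).

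\section{Block Structure and Principal Angles}

\subsection{The Representation}
\label{s.setup}

Let $\phi(X)=[\Phi_1,\dots,\Phi_k]$ be the matrix of feature vectors. The $n_a$ columns of $\Phi_a$ lie in a subspace $\mathcal S_a$, of finite dimension $d_a$, of a real Hilbert space. The kernel matrix is $K=\phi(X)^T\phi(X)$. For $\lambda>0$, the KLRR problem
\begin{align*}
\min_Z\ \tfrac12\|\phi(X)-\phi(X)Z\|_F^2+\lambda\|Z\|_*
\end{align*}
is solved by thresholding the eigenvalues of $K$ \cite[Theorem 1]{WSC}:
\begin{align}
\label{e.Z}
Z=f_\lambda(K),\qquad
f_\lambda(t)=\begin{cases}1-\lambda/t,&t>\lambda,\\0,&t\le\lambda.\end{cases}
\end{align}
We take \eqref{e.Z} as the definition of $Z$. Its blocks are denoted $Z_{ab}$, and $N$ is $Z$ with the diagonal blocks set to zero. We write $\|\cdot\|$ for the operator norm, $\langle A,B\rangle=\tr A^TB$, and $A_+$ for the positive part of a symmetric matrix. If $K\succ0$, then $Z=(I-\lambda K^{-1})_+$.

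Let the columns of $Q_a$ be an orthonormal basis of $\mathcal S_a$, and let $G$ be the block matrix with blocks $Q_a^TQ_b$. The singular values of $Q_a^TQ_b$ are the cosines of the principal angles between $\mathcal S_a$ and $\mathcal S_b$. The subspaces are independent exactly when $G\succ0$. Writing $\Phi_a=Q_aT_a$, we have
\begin{align}
\label{e.K}
K=T^TGT,\qquad T=\diag(T_1,\dots,T_k).
\end{align}

Two reductions will be used repeatedly. First, \emph{each $T_a$ may be taken square}. Appending zero observations only borders $K$ and $Z$ with zeros, so assume $n_a\ge d_a$. Factor $T_a=T_a'V_a^T$, with $T_a'$ square and $V_a^TV_a=I$, and put $V=\diag(V_a)$ and $K'=T'^TGT'$. Then $K=VK'V^T$, and $Z=Vf_\lambda(K')V^T$ because $f_\lambda(0)=0$. Passing to $K'$ preserves the nonzero eigenvalues of $K$ and the nonzero singular values of every block of $Z$.

Second, \emph{for an upper bound that is a continuous function of the cosines, $T$ and $G$ may be taken invertible}. Indeed, $f_\lambda(K)$ is continuous in $K$, invertible $T_a$ are dense, and replacing $G$ by $(1-\epsilon)G+\epsilon I$ multiplies every cosine between different subspaces by $1-\epsilon$.

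\subsection{Relative Perturbations of the Kernel Matrix}

For $K,L\succ0$, let $\mu_i$ be the eigenvalues of $L^{-1}K$ and define
\begin{align*}
\Delta(K,L)^2=\sum_i\big(1-\min(\mu_i,\mu_i^{-1})\big)^2 .
\end{align*}
Note that $\Delta(T^TKT,T^TLT)=\Delta(K,L)$ for invertible $T$. We will show that $\Delta$ bounds the change in the representation. The obstacle is that $f_\lambda$ does not preserve the semidefinite order. The following lemma serves as a substitute.

\begin{lem}
\label{l.split}
Let $0\prec M\preceq B$ and $Y=(I-B)_+$. There exist $P,U\succeq0$ such that $Y=I-M+P-U$ and
\begin{align}
\label{e.split}
\|U\|_F^2+2\langle Y,P\rangle\le\|I-B^{-1/2}MB^{-1/2}\|_F^2 .
\end{align}
\end{lem}

\begin{proof}
Put $C=I-Y$ and $H=B+Y$. These are the functions $\min(t,1)$ and $\max(t,1)$ applied to $B$. They commute with $B$, and
\begin{align}
\label{e.CH}
CH=B,\qquad H^{-1/2}YH^{-1/2}=Y,\qquad (H-I)C^{-1}=H-I .
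\end{align}
Define
\begin{align*}
\Lambda=M^{-1}-B^{-1}\succeq0,\qquad R=(C^{-1}+\Lambda)^{-1},\qquad U=C-R,\qquad P=M-R .
\end{align*}
We have $R^{-1}\succeq C^{-1}$ and $R^{-1}\succeq B^{-1}+\Lambda=M^{-1}$, so $U,P\succeq0$. Also $I-M+P-U=I-C=Y$.

We compare the eigenvalues of $R$ with those of $R_0=H^{-1/2}MH^{-1/2}$. Both matrices are positive definite and at most $C\preceq I$. By \eqref{e.CH}, $R_0^{-1}=C^{-1}+H^{1/2}\Lambda H^{1/2}$. Hence, for $t\ge1$,
\begin{align*}
H^{1/2}(tI-R^{-1})H^{1/2}-(tI-R_0^{-1})=(H-I)(tI-C^{-1})=(t-1)(H-I)\succeq0 .
\end{align*}
By Sylvester's law of inertia, $R^{-1}$ has at most as many eigenvalues greater than $t$ as $R_0^{-1}$ has. Take $t$ to be the $j$th largest eigenvalue of $R_0^{-1}$, which is at least $1$. It follows that the $j$th largest eigenvalue of $R^{-1}$ lies in $[1,t]$. Since this holds for every $j$,
\begin{align}
\label{e.compare}
\|I-R\|_F\le\|I-R_0\|_F .
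\end{align}

Let $W=C-R_0$, so that $I-R=Y+U$ and $I-R_0=Y+W$. Squaring \eqref{e.compare} gives
\begin{align*}
\|U\|_F^2+2\langle Y,U-W\rangle\le\|W\|_F^2 .
\end{align*}
By \eqref{e.CH}, $\langle Y,R_0\rangle=\langle Y,M\rangle$, so $\langle Y,U-W\rangle=\langle Y,R_0-R\rangle=\langle Y,P\rangle$. Finally,
\begin{align*}
W=C^{1/2}\big(I-B^{-1/2}MB^{-1/2}\big)C^{1/2}
\end{align*}
and $\|C\|\le1$, which proves \eqref{e.split}.
\end{proof}

\begin{thm}
\label{t.rel}
For all $K,L\succ0$ of the same size and all $\lambda>0$,
\begin{align*}
\|f_\lambda(K)-f_\lambda(L)\|_F\le\Delta(K,L).
\end{align*}
\end{thm}

\begin{proof}
Let $B_1=\lambda K^{-1}$ and $B_2=\lambda L^{-1}$. Choose an invertible $F$ with $B_1=F\diag(\alpha_i)F^T$ and $B_2=F\diag(\beta_i)F^T$. The ratios $\beta_i/\alpha_i$ are the eigenvalues of $L^{-1}K$. The matrix $M=F\diag(\min(\alpha_i,\beta_i))F^T$ satisfies $0\prec M\preceq B_j$ for $j=1,2$. Since $B_j^{-1/2}MB_j^{-1/2}$ is symmetric and similar to $MB_j^{-1}$,
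\begin{align*}
\sum_{j=1}^2\|I-B_j^{-1/2}MB_j^{-1/2}\|_F^2=\Delta(K,L)^2 .
\end{align*}

Lemma \ref{l.split} gives $Y_j=(I-B_j)_+=I-M+P_j-U_j$. The difference to be bounded is
\begin{align*}
\Gamma=Y_1-Y_2=(P_1-P_2)-(U_1-U_2).
\end{align*}
Positive semidefinite matrices have nonnegative inner products. Therefore
\begin{align*}
\langle\Gamma,P_1-P_2\rangle&\le\langle Y_1,P_1\rangle+\langle Y_2,P_2\rangle,\\
-\langle\Gamma,U_1-U_2\rangle&\le\tfrac12\|\Gamma\|_F^2+\tfrac12\|U_1-U_2\|_F^2
\le\tfrac12\big(\|\Gamma\|_F^2+\|U_1\|_F^2+\|U_2\|_F^2\big).
\end{align*}
The left sides add up to $\|\Gamma\|_F^2$. Rearranging and applying \eqref{e.split},
\[
\|\Gamma\|_F^2\le\sum_{j=1}^2\big(\|U_j\|_F^2+2\langle Y_j,P_j\rangle\big)\le\Delta(K,L)^2 .\qedhere
\]
\end{proof}

No smaller function of the $\mu_i$ is possible, since equality holds for $K=\lambda\diag(\max(\mu_i,1))$ and $L=\lambda\diag(\max(\mu_i^{-1},1))$. The nearest classical result is the exponential metric increasing property, $\|\log K-\log L\|_F^2\le\sum_i\log^2\mu_i$ \cite{Bh}. As $s\mapsto f_\lambda(e^s)$ is $1$-Lipschitz, that property yields Theorem \ref{t.rel} with the larger, unbounded quantity $|\log\mu_i|$ in place of $1-\min(\mu_i,\mu_i^{-1})$.

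\subsection{Separation of Two Subspaces}

Let $k=2$ and $m=\min(d_1,d_2)$. Denote the principal cosines by $c_1\ge\dots\ge c_m$, and put
\begin{align*}
\gamma_i=\frac{c_i}{1+c_i},\qquad \|\gamma\|_2^2=\sum_{i=1}^m\gamma_i^2 .
\end{align*}
Choose the bases $Q_1,Q_2$ to contain the principal vectors $u_i\in\mathcal S_1$ and $v_i\in\mathcal S_2$. After a permutation, $G$ is then the direct sum of an identity matrix and the blocks $\left[\begin{smallmatrix}1&c_i\\c_i&1\end{smallmatrix}\right]$.

\begin{thm}
\label{t.main}
Let $\mathcal S_1,\mathcal S_2$ be any two subspaces, possibly intersecting, and let $\lambda>0$. Every set of observations on them satisfies
\begin{align}
\label{e.main}
\|N\|_F^2\le2\sum_{i=1}^m\left(\frac{c_i}{1+c_i}\right)^2 .
\end{align}
For every $\mathcal S_1$, $\mathcal S_2$ and $\lambda$, the right side is the supremum of the left side over all such sets. It is attained if the subspaces are independent.
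\end{thm}

\begin{proof}
By Section \ref{s.setup}, assume that $T$ and $G$ in \eqref{e.K} are invertible. Let $J=\diag(I_{d_1},-I_{d_2})$. Then
\begin{align*}
2N=Z-JZJ=f_\lambda(K)-f_\lambda(JKJ).
\end{align*}
Since $J$ commutes with $T$, we have $\Delta(K,JKJ)=\Delta(G,JGJ)$. The $i$th $2\times2$ block contributes the eigenvalues $(1+c_i)/(1-c_i)$ and $(1-c_i)/(1+c_i)$ to $(JGJ)^{-1}G$, and all remaining eigenvalues equal $1$. Since $1-(1-c_i)/(1+c_i)=2\gamma_i$, Theorem \ref{t.rel} gives $4\|N\|_F^2\le8\|\gamma\|_2^2$. This is \eqref{e.main}.

For the lower bound, take the observations $\sqrt{t_i}\,u_i$ and $\sqrt{t_i}\,v_i$ for $1\le i\le m$. After a permutation,
\begin{align}
\label{e.extremal}
K=\bigoplus_{i=1}^m t_i\begin{bmatrix}1&c_i\\c_i&1\end{bmatrix}.
\end{align}
Both off-diagonal entries of the $i$th summand of $Z$ equal
\begin{align}
\label{e.offentry}
\tfrac12\big[f_\lambda(t_i(1+c_i))-f_\lambda(t_i(1-c_i))\big].
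\end{align}
If $c_i<1$, this equals $\gamma_i$ at $t_i=\lambda/(1-c_i)$. If $c_i=1$, it tends to $1/2=\gamma_i$ as $t_i\to\infty$.
\end{proof}

Thus no conditioning of the data, and no placement of $\lambda$ within the spectrum, is worse than the decoupled example \eqref{e.extremal}. When no eigenvalue falls below the threshold, more can be said.

\begin{thm}
\label{t.gap}
Suppose that $\mathcal S_1,\mathcal S_2$ are independent and $\lambda\le\sigma_r$. Then
\begin{align}
\label{e.gap}
\|N\|_F\le\frac{\lambda}{\sigma_r}\sqrt2\,\|\gamma\|_2,
\qquad
|z_{ij}|\le\|N\|\le\frac{\lambda}{\sigma_r}\,\gamma_1
\end{align}
whenever observations $i$ and $j$ belong to different groups. Both bounds are attained for all such subspaces and all values $0<\lambda\le\sigma_r$.
\end{thm}

\begin{proof}
Shrinking each $\mathcal S_a$ to the span of its observations does not increase any cosine. After doing so, the first reduction of Section \ref{s.setup} makes $K$ positive definite, with least eigenvalue $\sigma_r$. Then $Z=I-\lambda K^{-1}$, so $N$ is proportional to $\lambda$ on $(0,\sigma_r]$. Theorem \ref{t.main} at $\lambda=\sigma_r$ gives the first bound.

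Let $B=\sigma_rK^{-1}\preceq I$. The eigenvalues found in the preceding proof show that $JBJ\succeq(1-2\gamma_1)B$. Hence $B-JBJ\preceq2\gamma_1I$, and conjugating by $J$ gives $JBJ-B\preceq2\gamma_1I$. The second bound follows from $2N=(\lambda/\sigma_r)(JBJ-B)$.

For equality, take $t_i=\sigma_r/(1-c_i)$ in \eqref{e.extremal}. Then \eqref{e.offentry} equals $\lambda\gamma_i/\sigma_r$.
\end{proof}

For $\lambda<\sigma_r$, the entrywise bound of \cite{WSC} exceeds that in \eqref{e.gap} by the factor $\gamma_1^{-1}(\sum_l\sigma_r^2/\sigma_l^2)^{1/2}$. This factor is always greater than $2$, and it can grow with both the rank and the separation of the subspaces. For more than two independent subspaces, Theorem \ref{t.gap} applies to one subspace and the sum of the others.

\subsection{Perturbed Kernels and Structural Similarity}

Now let $\widetilde K=K+E$, where $E$ is any symmetric matrix. Let $\widetilde Z=f_\lambda(\widetilde K)$, with off-block-diagonal part $\widetilde N$. We use a standard identity. If symmetric matrices $A$ and $B$ have orthonormal eigenpairs $(a_i,p_i)$ and $(b_j,q_j)$, then for any real function $g$,
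\begin{align}
\label{e.overlap}
\|g(A)-g(B)\|_F^2=\sum_{i,j}\big(g(a_i)-g(b_j)\big)^2(p_i^Tq_j)^2 .
\end{align}

\begin{thm}
\label{t.noise}
For any two subspaces, any $E$ and any $\lambda>0$,
\begin{align}
\label{e.noise1}
\|\widetilde N\|_F\le\sqrt2\,\|\gamma\|_2+\frac{\|E\|_F}{\lambda}.
\end{align}
If $\|E\|\le\lambda$, the last denominator may be replaced by $\max(\lambda,\sigma_r)$. If in addition the subspaces are independent, then
\begin{align}
\label{e.noise2}
\|\widetilde N\|_F\le\frac{\sqrt2\,\lambda\|\gamma\|_2+\|E\|_F}{\max(\lambda,\sigma_r)} .
\end{align}
Neither of the coefficients $\sqrt2$ and $1$ can be decreased in either bound.
\end{thm}

\begin{proof}
We have $\|\widetilde N\|_F\le\|N\|_F+\|\widetilde Z-Z\|_F$, and the first term is bounded by Theorems \ref{t.main} and \ref{t.gap}. The function $f_\lambda$ is $1/\lambda$-Lipschitz, so \eqref{e.overlap} gives $\|\widetilde Z-Z\|_F\le\|E\|_F/\lambda$.

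It remains to treat $\|E\|\le\lambda<\sigma_r$. By \eqref{e.overlap}, it suffices to show that $|f_\lambda(a)-f_\lambda(b)|\le|a-b|/\sigma_r$ for each eigenvalue $a$ of $K$ and each eigenvalue $b$ of $\widetilde K$.
\begin{itemize}
\item If $a\ge\sigma_r$ and $b>\lambda$, the left side is $\lambda|a-b|/(ab)\le|a-b|/\sigma_r$.
\item If $a\ge\sigma_r$ and $b\le\lambda$, it is $(a-\lambda)/a\le(a-b)/\sigma_r$.
\item If $a=0$ and $b\le\lambda$, it is zero.
\item If $a=0$ and $b>\lambda$, then by Weyl's inequality $b$ is within $\lambda$ of an eigenvalue of $K$, necessarily a nonzero one. Thus $b+\lambda\ge\sigma_r$, and $(b-\lambda)/b\le b/(b+\lambda)\le b/\sigma_r$.
\end{itemize}

The coefficient $\sqrt2$ is already optimal for $E=0$. For the other coefficient, take two orthogonal lines, $K=\sigma I_2$, $E=\left[\begin{smallmatrix}0&\epsilon\\\epsilon&0\end{smallmatrix}\right]$ and $\lambda=\sigma-\epsilon$. Then $\gamma=0$ and $\|\widetilde N\|_F=\|E\|_F/(\sigma+\epsilon)$. Let $\epsilon\downarrow0$.
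\end{proof}

With kernels of infinite rank, such as the Gaussian kernel, small angles may be caused by directions that carry very little of the data. These directions can be discounted by using regularized canonical correlations, as is customary in kernel methods \cite{BJ}.

\begin{cor}
Let $K$ be any kernel matrix partitioned into two groups, and let $\tau>0$. If $s_i$ are the singular values of $(K_{11}+\tau I)^{-1/2}K_{12}(K_{22}+\tau I)^{-1/2}$, then
\begin{align*}
\|N\|_F^2\le2\left(1+\frac\tau\lambda\right)^2\sum_i\left(\frac{s_i}{1+s_i}\right)^2 .
\end{align*}
\end{cor}

\begin{proof}
Let $g(t)=f_{\lambda+\tau}(t+\tau)$. Both $f_\lambda$ and $g$ vanish for $t\le\lambda$, and $0\le f_\lambda'(t)\le(1+\tau/\lambda)g'(t)$ for $t>\lambda$. Apply \eqref{e.overlap} to $K$ and $JKJ$, with $J=\diag(I_{n_1},-I_{n_2})$. It shows that $\|N\|_F$ is at most $1+\tau/\lambda$ times the norm of the off-block part of $g(K)=f_{\lambda+\tau}(K+\tau I)$. The matrix $K+\tau I$ is the Gram matrix of two groups of vectors whose spans have principal cosines $s_i$, so Theorem \ref{t.main} applies.
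\end{proof}

Each bound on $\|N\|_F$ also controls the structural similarity of \cite{WSC}. This is $w_{ij}=z_i^Tz_j/(\|z_i\|\|z_j\|)$, where $z_i$ is the $i$th column of $Z$, and $w_{ij}=0$ if either column vanishes. The matrix $Z_0=Z-N$ is block-diagonal, both $Z$ and $Z_0$ are contractions, and $Z^2-Z_0^2=ZN+NZ_0$. Hence
\begin{align*}
\sum_{i,j\text{ in different groups}}\|z_i\|^2\|z_j\|^2w_{ij}^2\le4\|N\|_F^2 .
\end{align*}
The same holds for $\widetilde Z$ and $\widetilde N$.

\section{Multiple Subspaces and Individual Entries}

\subsection{Arrangements of Subspaces}

For $k$ independent subspaces, we measure the distance of the arrangement from an orthogonal one by
\begin{align*}
\rho=\inf\{\Delta(G,D):\ D\succ0\text{ block-diagonal}\}.
\end{align*}
This number depends only on the subspaces.

\begin{thm}
\label{t.many}
For every arrangement of independent subspaces and every $\lambda>0$,
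\begin{align}
\label{e.many}
\rho/2\le\sup_{\mathrm{data}}\|N\|_F\le\rho .
\end{align}
For arbitrary subspaces, with pairwise principal angles $\theta_i^{ab}$,
\begin{align}
\label{e.aff}
\|N\|_F^2\le2\sum_{a<b}\sum_i\cos^2\theta_i^{ab}.
\end{align}
\end{thm}

\begin{proof}
Take $T$ invertible, and let $D\succ0$ be block-diagonal. Then $f_\lambda(T^TDT)$ is block-diagonal, so by Theorem \ref{t.rel},
\begin{align*}
\|N\|_F\le\|f_\lambda(T^TGT)-f_\lambda(T^TDT)\|_F\le\Delta(G,D).
\end{align*}
This proves the upper bound in \eqref{e.many}. Taking $D=I$ and using $1-\min(\mu,\mu^{-1})\le|\mu-1|$ gives $\|N\|_F\le\|G-I\|_F$. This is \eqref{e.aff}, and it extends to singular $G$ by the second reduction.

For the lower bound, rescale so that $\lambda=1$. We choose the data by a variational scaling argument, in the spirit of radial isotropic position \cite{Fo}. Define
\begin{align*}
\varphi(t)=\int_1^t\frac{f_1(s)-1/2}{s}\,ds,\qquad t>0.
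\end{align*}
This function is continuously differentiable, and it tends to $+\infty$ at both $0$ and $\infty$. Since $G\succ0$, the function $\tr\varphi(T^TGT)$ has compact sublevel sets among invertible block-diagonal matrices $T$. Let $T$ be a minimizer and $K=T^TGT$. For any symmetric block-diagonal $S$, differentiating along $T(I+\epsilon S)$ gives
\begin{align*}
0=2\tr\big(SK\varphi'(K)\big)=2\langle S,Z-\tfrac12I\rangle .
\end{align*}
Every diagonal block of $Z$ is therefore $\frac12I$, and $N=Z-\frac12I$.

The value of $|f_1(t)-\frac12|$ is $\frac12$ for $t\le1$, is $(1-t/2)/t$ for $1\le t\le2$, and is $\frac12(1-2/t)$ for $t\ge2$. In each case it is at least $\frac12(1-\min(t/2,2/t))$. Squaring and summing over the eigenvalues of $K$,
\[
\|N\|_F\ge\tfrac12\Delta(K,2I)=\tfrac12\Delta\big(G,2(TT^T)^{-1}\big)\ge\rho/2 .\qedhere
\]
\end{proof}

The factor of two does not depend on the number or the dimensions of the subspaces. We do not determine the exact supremum for $k\ge3$. The estimates of $\|\widetilde Z-Z\|_F$ in the proof of Theorem \ref{t.noise} do not involve the partition, so the same noise terms apply here.

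\subsection{The Largest Entry}

For two subspaces, Theorem \ref{t.main} bounds every off-block entry by $\|\gamma\|_2$. In view of Theorem \ref{t.gap}, one might expect a constant multiple of $\gamma_1$ to suffice for all $\lambda$. This is false, by an iterated logarithm.

Let $\omega(c)$ be the supremum of the off-block entries $|z_{ij}|$ over all $\lambda>0$, all pairs of subspaces with $c_1\le c$, and all data. Let $\Omega(\delta)$ be the supremum of $\big\||S|-|S'|\big\|$ over self-adjoint contractions $S,S'$ on Hilbert space with $\|S-S'\|\le\delta$. Aleksandrov and Peller \cite[Section 6]{AP} proved that
\begin{align}
\label{e.AP}
\Omega(\delta)\asymp\delta\log\big(2+\log(1/\delta)\big),\qquad0<\delta\le\tfrac12,
\end{align}
where $\asymp$ denotes equality up to absolute constant factors. The supremum is the same over real symmetric matrices. Indeed, finite-dimensional compressions and their absolute values converge strongly, and $\mathbb C^n$ may be regarded as $\mathbb R^{2n}$.

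\begin{thm}
\label{t.entry}
For $0<c\le1/4$, we have $\omega(c)\asymp c\log\big(2+\log(1/c)\big)$.
\end{thm}

\begin{proof}
Multiplying $\Phi_a$ on the right by an orthogonal matrix keeps its columns in $\mathcal S_a$. Such changes can make $\|Z_{12}\|$ an entry of $Z_{12}$, so $\omega(c)$ is also the supremum of $\|Z_{12}\|=\|N\|$. By \eqref{e.AP}, it suffices to prove
\begin{align*}
\Omega(c)/16\le\omega(c)\le c+\Omega(2c)/2 .
\end{align*}

For the upper bound, assume $K\succ0$ and put $A=\lambda K^{-1}$ and $B=JAJ$. Then $q^{-1}A\preceq B\preceq qA$, where $q=(1+c)/(1-c)$. The function $h(t)=2/(1+t)-1$ reverses the order of positive definite matrices, so $h(qA)\preceq h(B)\preceq h(q^{-1}A)$. Since $|th'(t)|\le1/2$, the contractions $S=h(A)$ and $S'=h(B)$ satisfy $\|S-S'\|\le\frac12\log q\le2c$. Moreover, $(1-t)_+=2-2(1+h(t)_+)^{-1}$. The resolvent identity now gives
\begin{align*}
\|N\|=\|(I+S_+)^{-1}-(I+S'_+)^{-1}\|\le\|S_+-S'_+\|\le c+\Omega(2c)/2,
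\end{align*}
where the last step uses $S_+=(S+|S|)/2$.

For the lower bound, choose real symmetric contractions with $\|S-S'\|\le c$ and $\big\||S|-|S'|\big\|\ge\Omega(c)/2$. Since $|S|=S_++(-S)_+$, we may negate both matrices if necessary to obtain $\|S_+-S'_+\|\ge\Omega(c)/4$. Let $A=I-S/2$, $B=I-S'/2$, $\lambda=1$, and
\begin{align*}
K=\frac12\begin{bmatrix}A^{-1}+B^{-1}&A^{-1}-B^{-1}\\A^{-1}-B^{-1}&A^{-1}+B^{-1}\end{bmatrix}
=O\begin{bmatrix}A^{-1}&0\\0&B^{-1}\end{bmatrix}O^T,
\qquad O=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}.
\end{align*}
As $A,B\succeq I/2$ and $\|A-B\|\le c/2$, we have $A\preceq(1+c)B$ and $B\preceq(1+c)A$. Hence $\pm K_{12}\preceq cK_{11}=cK_{22}$, so $K$ is the Gram matrix of two groups whose principal cosines are at most $c$. Finally, $Z_{12}=\frac12[(I-A)_+-(I-B)_+]=(S_+-S'_+)/4$.
\end{proof}

\section{Examples}
\label{s.ex}

\subsection{Two Lines}

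Take two unit vectors with inner product $0.9$, so that $\sigma_1=1.9$ and $\sigma_2=0.1$. For $\lambda=0.19$, \eqref{e.offentry} gives $z_{12}=0.45$. The bound stated in \cite[Theorem 2]{WSC} is $0.19/1.9=0.1$. The proof there treats the case in which no nonzero eigenvalue is removed, and the example shows that a restriction of this kind is needed. Theorem \ref{t.main} gives $|z_{12}|\le9/19\approx0.474$ for every $\lambda$, with equality at $\lambda=0.1$.

For the same data, $z_{12}>0$ for every $0<\lambda<1.9$, whereas \cite[Theorem 3]{WSC} with $E=0$ would give $N=0$. The first term of \eqref{e.noise2} supplies the missing contribution.

\subsection{Intersecting Subspaces}

Let two subspaces share $s\ge1$ dimensions and be otherwise orthogonal. The guarantees of \cite{WSC} do not apply. The argument of Theorem \ref{t.main}, run with the classical inequality of \cite{Bh} in place of Theorem \ref{t.rel}, gives $\|N\|_F^2\le2\sum_i\artanh^2c_i$, which is infinite here. Theorem \ref{t.main} gives the optimal bound $\|N\|_F^2\le s/2$, whatever the dimensions, the data and $\lambda$. If $p\ge1$ eigenvalues of $K$ are at least $2\lambda$, then $\|Z\|_F^2\ge p/4$. The off-diagonal blocks then hold at most a fraction $2s/p$ of $\|Z\|_F^2$.

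\end{document}
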